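# Almost Sure Clustering of Noiseless Subspaces with Bounded Overlap: A Quasi-Polynomial Algorithm and a Matching Statistical Query Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The ℓ⁰-graph is almost surely subspace-sparse, whatever the angles between the subspaces, provided the distribution on each subspace gives no mass to smaller subspaces. Known algorithms of this generality take time exponential in the subspace dimension $r$ or in the number of subspaces $K$. We consider $n$ noiseless points in $\mathbb R^d$, clusters of comparable size, and exact real arithmetic. Suppose that any two subspaces share at most a fixed fraction $\lambda<1$ of the larger dimension. Then $r^{O(\log K)}$ points per subspace and $\mathrm{poly}(n,d)K^{O(\log K)}$ operations suffice to find, with high probability, all clusters and a global minimizer of the ℓ⁰ problem. Conversely, for every fixed $\lambda>0$ and infinitely many $r$, statistical query algorithms have complexity $r^{\Omega(\log K)}$ when $K\ge\log_2^2r$. The exponents agree up to constants for $\log_2^2r\le K\le\mathrm{poly}(r)$. The hard distributions lie on curved varieties inside the subspaces. For distributions with densities, we show that $2^{O(r)}K^{O(1)}$ points and polynomial time suffice.

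## 1. Introduction

Subspace clustering asks to partition data according to the low-dimensional subspaces that contain them. Convex methods do this efficiently when the subspaces are independent, or when the angles between them are large and the points are well spread [2, 3].

Yang et al. [1] showed that neither condition is needed if sparsity is measured by the ℓ⁰-norm; see also [4]. It is enough that the subspaces be distinct and the data continuously distributed. Their guarantee concerns the global minimizer of an NP-hard problem, however, while their proximal method is only shown to reach a critical point. Exhaustive search and random sampling are exponential in $r$. Algebraic subspace clustering [5, 6] uses polynomials of degree $K$ and is exponential in $\min(r,K)$.

Faster algorithms make further assumptions, such as Gaussian data [11], anti-concentration [12], or nondegeneracy conditions on tensor powers of the subspaces [10]. For one $r$-dimensional subspace among outliers in $\mathbb R^d$, general position suffices when the inlier fraction exceeds $r/d$ [7, 8]. Fractions of order $(r/d)^\ell$ can be handled when the points are randomly perturbed [9].

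We ask how much computation a guarantee free of angles and of distributional shape requires. All results are for noiseless data, and the algorithms use exact real arithmetic.

- **Quasi-Polynomial Algorithm.** For clusters of comparable size and pairwise overlap bounded by a fixed fraction, we solve the ℓ⁰ problem exactly from $r^{O(\log K)}$ points per subspace, in $\mathrm{poly}(n,d)K^{O(\log K)}$ operations (Theorem 1). This covers all disjoint arrangements. The main step tolerates arbitrary outliers (Theorem 2).
- **Matching Statistical Query Lower Bound.** For $K\ge\log_2^2r$, statistical query algorithms need complexity $r^{\Omega(\log K)}$, even if the overlap is an arbitrarily small fixed fraction (Theorem 4). The hard distributions have no density.
- **The Effect of a Density.** Under the same balance and overlap conditions, data with densities can be clustered in polynomial time from $2^{O(r)}K^{O(1)}$ points (Theorem 3). The exponent of $K$ then no longer grows with $r$.

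The closest algorithm is that of Hardt and Moitra [7], who detect an overfull subspace through the failure of Forster's scaling [13]. Removing such subspaces one after another is the Forster decomposition of [15]. We alternate it with reweighting by squared inner products, a device used in another setting in [16], to pass below the threshold $r/d$. The lower bound combines a hidden plane with rotational symmetry, as in [21], with a Veronese lift, as in [22]. Its new step is to start in dimension about $\log r$, where the lift turns hyperplanes into nearly disjoint subspaces.

Section 2 states the clustering guarantee, Sections 3 and 4 give the algorithms, and Section 5 gives the lower bound. All proofs are in the Supplementary. The *rank* of a set of points is the dimension of its span, and a *circuit* is a minimal linearly dependent set. An *operation* is an arithmetic operation, square root, comparison, or draw of a uniform or Gaussian real number.

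### 1.1. The ℓ⁰-Graph and the Data Model

For data $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, the ℓ⁰-graph is built from a solution of

$$\min_\alpha\|\alpha\|_0\quad\text{s.t.}\quad X=X\alpha,\quad \mathrm{diag}(\alpha)=0.\tag{1}$$

Let $S_1,\dots,S_K$ be distinct subspaces, with $K\ge2$ and dimensions $1\le d_k\le r$, where $r\ge2$. Cluster $C_k$ consists of $n_k$ points drawn from a distribution $\mu_k$ on $S_k$, and all points are drawn independently.

We assume that $\mu_k$ is **nondegenerate on $S_k$**, meaning that it gives mass zero to every proper subspace of $S_k$. This is the property behind the theorem of [1]. It holds for every density on $S_k$. It also holds for every density on a connected analytic curve or surface that spans $S_k$.

## 2. Almost Sure Clustering under Bounded Overlap

A family of subspaces is *independent* if its sum is direct. For $t>1$, call the arrangement **$t$-separated** if every subfamily $J$ that is not independent satisfies

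$$\dim\sum_{k\in J}S_k\ \ge\ t\,\min_{k\in J}d_k .$$

This condition involves only dimensions, so all angles may be arbitrarily small. Table 1 relates it to the usual assumptions.

**Table 1.** Separation implied by assumptions on the subspaces.

| Assumption | Separation $t$ |
|---|---|
| Independent | every $t$ |
| Any $q\ge2$ of the subspaces are independent | $q$ |
| Disjoint | $2$ |
| Overlap at most $\lambda<1$: $\dim(S_j\cap S_k)\le\lambda\max(d_j,d_k)$ for $j\ne k$ | $2-\lambda$ |
| Distinct | $1+1/r$ |

The last three rows follow by adding any other member of $J$ to a member of smallest dimension.**Theorem 1** (*Distribution-Free Exact Clustering*). *In the model of Section 1.1, let the arrangement be $t$-separated and let $n_k\ge\omega n$ for all $k$. Put*

$$L=\Big\lfloor\frac{\ln(4/\omega)}{\ln t}\Big\rfloor+1,\qquad\text{and assume}\qquad n_k\ge6t(1+\ln n)\,d_k^{L+1}\ \text{ for all }k.$$

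*Given $t$, $\omega$ and $\delta\in(0,1)$, Algorithm 2 uses $\mathrm{poly}(n,d,L)(16L/\omega)^L\ln(2/\delta)$ operations. For almost every sample, with probability at least $1-\delta$ it returns the clusters, the subspaces, and a global minimizer of (1).*

For fixed $t$ and $\omega=\Omega(1/K)$ we have $L=O(\log K)$, which gives the bounds in the abstract. With $K=r$, for example, the cost falls from exponential to $r^{O(\log r)}$.

If $1/\omega\le\mathrm{poly}(r)$ and any $\lceil r^c\rceil$ of the subspaces are independent, for a fixed $c>0$, then $L=O(1)$. Both the required sample size and the time are then polynomial. For merely distinct subspaces the bound remains exponential.

The theorem requires more than the $d_k+1$ points per cluster that [1] needs. The extra points are what reduce the running time.

## 3. Optimization by Scaling and Reweighting

The main task is to place a cluster inside a set of moderately larger rank. We use the following result of Dadush and Ramachandran [14].

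**Frame scaling.** *Let $x_1,\dots,x_n$ span $\mathbb R^D$, let $c_i>0$ sum to $D$, and let $0<\varepsilon<1$. In $\mathrm{poly}(n,\log(1/\varepsilon))$ operations one can find either a set $I$ with $\sum_{i\in I}c_i>\mathrm{rank}\{x_i:i\in I\}$, or a matrix $A$ and scalars $b_i$ such that $v_i=b_iAx_i$ satisfy $\|\sum_iv_iv_i^\top-\mathrm{Id}\|\le\varepsilon$ and $|\|v_i\|^2-c_i|\le\varepsilon$.*

Given nonzero points with weights $w_i\ge0$ of total $W>0$, apply this to the points of positive weight, with $c_i=Dw_i/W$ and $\varepsilon=\eta/(n+1)$. There are two possible outcomes:

- a **heavy subspace**, that is, a proper subspace $V$ of weight greater than $W\dim V/D$;
- an invertible $A$ such that the unit vectors $u_i=Ax_i/\|Ax_i\|$ satisfy

$$\sum_iw_iu_iu_i^\top\preceq(1+\eta)\frac WD\,\mathrm{Id}.\tag{2}$$

If the points of positive weight do not span $\mathbb R^D$, their span is heavy. Call this procedure $\mathrm{Scale}(w,\eta)$.

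> **Algorithm 1: Candidate Sets**
>
> **Input:** nonzero points and integers $D,g,L$.
>
> 1. Multiply the points by a Gaussian $D\times d$ matrix. Set all $w_i=1$, and set $\eta=1/(4L)$.
> 2. Repeat $L$ times, stopping if all weights become zero:
>    - While $\mathrm{Scale}(w,\eta)$ returns a heavy subspace $V$, output $\{i:x_i\in V\}$ and set the weights of this set to zero.
>    - Now (2) holds. Draw $g$ indices independently with probabilities $w_i/W$. Let $P$ be the orthogonal projector onto the span of their vectors $u_i$.
>    - Replace each $w_i$ by $w_i\|Pu_i\|^2$.

**Theorem 2** (*Covering a Subspace among Arbitrary Outliers*). *Among $n$ nonzero points, let $Y$ be a set of at least $\omega n$ points of rank $h$, any $h$ of which are independent. The other points are arbitrary. For integers $g\ge1$ and $D\ge h+g$, put*

$$\beta=\frac g{h+g-1},\qquad\rho=\frac D{h+g-1},\qquad L=\Big\lfloor\frac{\ln(4/\omega)}{\ln\rho}\Big\rfloor+1 .$$

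*Suppose $|Y|\ge3D(1+\ln n)\beta^{-L}$. Then Algorithm 1 takes $\mathrm{poly}(n,d,L)$ operations and almost surely outputs only sets of rank less than $D$. One of them contains $Y$ with probability at least*

$$\Big(\frac{\beta\,(\omega/4)^g}{4L}\Big)^L .$$

*Sketch of the Proof.* By (2), a reweighting keeps at most about a $g/D$ fraction of the total weight. If the drawn points lie in $Y$, it keeps on average at least a $\beta$ fraction of the weight of $Y$. The share of $Y$ thus grows by about $\rho$ per round, and it cannot exceed one. A heavy subspace must therefore remove much of $Y$, and general position forces it to contain $Y$.

To extract clusters from a candidate set, choose a basis of it. Each other point, together with the basis points that appear in its expansion, forms a *fundamental circuit*.

> **Algorithm 2: Data Clustering**
>
> For $h=1,\dots,d$, while points remain:
>
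> 1. Run Algorithm 1 on the remaining points with $g=1$, $D=\lceil th\rceil$ and the number of rounds given by Theorem 2. Make $\lceil n(16L/\omega)^L\ln(n/\delta)\rceil$ independent runs, with $L$ from Theorem 1.
> 2. Compute the fundamental circuits of every output set, in the original coordinates.
> 3. For each subspace spanned by such a circuit with exactly $h+1$ points, declare the remaining points in it a cluster and remove them.
>
> **Output:** the clusters, and an expansion of each point in a basis of its subspace chosen from the other points of its cluster.

The parameter $g$ trades samples for time. Suppose that all dimensions equal $r$, that $t$ and $\omega$ are fixed, and that $g=\lceil r^{1-\gamma}\rceil$ for a fixed $\gamma\in(0,1)$. Running only the stage $h=r$ then needs $r^{1+O(\gamma)}$ points per cluster and $\mathrm{poly}(n,d)\exp(O(r^{1-\gamma}))$ operations.

## 4. Data with Densities

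When the data have densities, Algorithm 1 can be replaced by polynomial interpolation. Taking the gradient of a vanishing polynomial is the basic step of [5, 6]. The counting argument follows list decoding [18], and the repeated differentiation follows the proof of the joints theorem in [19].

**Theorem 3** (*Clustering with Densities*). *Let the arrangement be $t$-separated with $t$ known, and let each $\mu_k$ have a density on $S_k$. Suppose that for all $k$*

$$n_k\ge\omega n\qquad\text{and}\qquad n_k\ge(4et)^{d_k}(d_k/\omega)^{1/(t-1)} .$$

*Then the clusters and a global minimizer of (1) can be found almost surely in $\mathrm{poly}(n,d)$ operations.*

## 5. Statistical Query Lower Bound

A statistical query (SQ) algorithm [20] adaptively submits Borel functions $f:\mathbb R^d\to[-1,1]$. It receives the mean of each up to an adversarial error $\tau$. If it makes $Q$ queries, its *complexity* is $Q/\tau^2$, the order of the cost of answering them by empirical averages.

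The *accuracy* of a classifier $\mathbb R^d\to\{1,\dots,K\}$ is its probability of labeling a fresh point correctly, under the best permutation of the labels.

**Theorem 4** (*Hardness at Small Overlap*). *Let $a,s,K\ge2$ be integers, and put*

$$r=\binom{sa}{a},\qquad d=\frac{sa+1}{a+1}\,r,\qquad B=\binom{K+a-1}{a-1}.$$

*(i) There is a random family of $K$ subspaces of dimension $r$ in $\mathbb R^d$, each with a nondegenerate distribution, such that any two meet in dimension exactly $r/s$ and the following holds. On their equal mixture, for a suitable oracle, every SQ algorithm has expected accuracy at most*

$$\frac1K+\frac3a+\frac{4Q}{\tau^2B}.$$

*(ii) There is a fixed distribution $\nu$, nondegenerate on $\mathbb R^d$, and a random mixture of the following form. With weight $1/(2K)$ it is nondegenerate on an $r$-dimensional subspace, and otherwise it is nondegenerate on $\mathbb R^d$. For a suitable oracle, no SQ algorithm distinguishes this mixture from $\nu$ with advantage above $4Q/(\tau^2B)$.*

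Here $s^a\le r\le(es)^a$, and $B\ge K^{(a-1)/2}$ when $K\ge a^2$. Thus, for $a\ge12$ and $K\ge\log_2^2r$, expected accuracy $1/2$ requires

$$\frac Q{\tau^2}\ \ge\ \frac{K^{(a-1)/2}}{17}\ =\ r^{\Omega(\log K/\log s)} .$$

For fixed $s$ and $K\le\mathrm{poly}(r)$, this matches Theorem 1 up to the constant in the exponent.

Part (ii) shows that the dependence on the dimension ratio is also correct. Theorem 2 with $D=d$ and $g=1$ solves that testing problem, because under $\nu$ every set of rank less than $d$ has fewer than $d$ points. For $K\le\mathrm{poly}(r)$, its cost is $r^{O(1+\log K/\log s)}$.

The lift in the proof is also a reduction valid for all algorithms. It maps any $K$ distinct hyperplanes in $\mathbb R^{a+2}$, with arbitrary densities, to an instance with overlap $1/2$ and $r\le4^a$. An algorithm of cost $\mathrm{poly}(r)K^{o(\log r)}$ for that overlap would therefore cluster such hyperplanes at cost $2^{O(a)}K^{o(a)}$.

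## 6. Conclusion

For noiseless clusters of comparable size on subspaces with bounded overlap, the ℓ⁰-graph can be computed exactly from quasi-polynomially many points in quasi-polynomial time. No condition on angles is needed, and the distributions need only be nondegenerate. For $\log_2^2r\le K\le\mathrm{poly}(r)$, SQ algorithms cannot improve the order of the exponent.

The lower bound has two limits. First, it concerns a restricted model. Our own algorithms use individual samples, and restricted models can miss efficient methods for exact subspace problems [23]. Second, it covers neither exactly disjoint subspaces nor distributions with densities. We leave open whether cost $\mathrm{poly}(K,r,d)$ is attainable in those two cases.

## Supplementary: Proofs

### A. Short Circuits

Write $k(i)$ for the cluster of $x_i$.

**Lemma 1.** *For a $t$-separated arrangement, the following hold almost surely.*

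1. *No $x_i$ lies in the span of fewer than $d_{k(i)}$ other points. In particular, any $d_k$ points of $C_k$ are independent.*
2. *If $x_i\in S_j$, then $S_{k(i)}\subseteq S_j$.*
3. *For every $h$, a circuit of rank less than $th$ whose points come from clusters of dimension at least $h$ consists of $d_k+1$ points of one cluster $C_k$, and spans $S_k$.*

*Proof.* For the first two claims, condition on all points except $x_i$. Each of the finitely many excluded events places $x_i$ in a fixed proper subspace of $S_{k(i)}$.

For the third we use Rado's theorem [24]. It states that subspaces $(T_i)_{i\in I}$ contain independent representatives $v_i\in T_i$ if and only if $\dim\sum_{i\in I'}T_i\ge|I'|$ for all $I'\subseteq I$.

Suppose this condition holds for $(S_{k(i)})_{i\in I}$. Then some $|I|\times|I|$ minor is a nonzero multilinear form on $\prod_{i\in I}S_{k(i)}$. Substitute the random points into it one at a time. By nondegeneracy, each substitution almost surely leaves a nonzero form. Hence, almost surely, every dependent set of data points violates Rado's condition.

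Let $C$ be a circuit as in the claim. It has a subset $I'$ with $\dim\sum_{i\in I'}S_{k(i)}<|I'|$. This subset is dependent, so $I'=C$. The subspaces of the clusters meeting $C$ therefore span dimension at most $|C|-1<th$, and separation makes them independent. The linear relation on $C$ then splits into one relation for each cluster. By minimality, $C$ lies in a single cluster, and the first claim gives its size and span. ∎

### B. Proof of Theorem 2

The next lemma uses the trace recursion familiar from randomly pivoted Cholesky factorization [17].

**Lemma 2.** *Let $u,u^1,\dots,u^g$ be i.i.d. unit vectors in an $h$-dimensional subspace, and let $P$ project onto the span of $u^1,\dots,u^g$. Then $\mathbb E\|Pu\|^2\ge g/(h+g-1)$.*

*Proof.* The case $h=1$ is immediate, so let $h\ge2$. Let $\Pi_j$ project onto the orthogonal complement of $u^1,\dots,u^j$. Put $\Sigma=\mathbb E\,uu^\top$, $M_j=\Pi_j\Sigma\Pi_j$ and $e_j=\mathbb E\,\mathrm{tr}M_j$.

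Adding the vector $y=u^{j+1}$ lowers the trace by $y^\top M_jy/\|\Pi_jy\|^2\ge y^\top M_jy$. If $\Pi_jy=0$, the decrease and this lower bound are both zero. Averaged over $y$, the decrease is at least

$$\mathrm{tr}(M_j\Sigma)=\mathrm{tr}(M_j^2).$$

The rank of $M_0$ is at most $h$, and the rank of $M_j$ is at most $h-1$ for $j\ge1$. The Cauchy–Schwarz and Jensen inequalities give

$$e_1\le1-\frac1h,\qquad e_{j+1}\le e_j-\frac{e_j^2}{h-1}\quad(j\ge1).$$

If $e_g>0$, it follows that $1/e_{j+1}\ge1/e_j+1/(h-1)$ for $1\le j<g$. In all cases $e_g\le(h-1)/(h+g-1)$. Finally, $\mathbb E\|Pu\|^2=1-e_g$. ∎

*Proof of Theorem 2.* Almost surely, the Gaussian map sends each set of data points of rank $q$ to a set of rank $\min(q,D)$. It thus preserves the hypothesis on $Y$, and every output set has original rank less than $D$. Each deletion removes a positive weight, so there are at most $n$ deletions. This gives the running time.

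Let $W_Y$ be the weight of $Y$, and put $m=|Y|$ and $\Lambda=D(1+\ln n)$. Call a reweighting *good* if it keeps at least a $(1-\eta)\beta$ fraction of $W_Y$.

Consider a moment at which no output set contains $Y$ and all $j\le L$ reweightings so far were good. Let $\Delta$ be the sum of the dimensions of the subspaces deleted so far. We prove by induction over the steps that

$$W_Y\ge m\big((1-\eta)\beta\big)^j-\Delta\qquad\text{and}\qquad\Delta\le\Lambda.\tag{3}$$

Since $(1-\eta)^L\ge3/4$ and $\Lambda\le m\beta^L/3$, these inequalities imply

$$W_Y\ge m\beta^j/3\ge1.\tag{4}$$

The inequalities (3) hold initially, and a good reweighting preserves them.

Now suppose that $V$ is deleted and does not contain $Y$. It meets the span of $Y$ in a proper subspace of that span. By general position, it contains at most $\dim V$ points of $Y$. All weights are at most one, so the first inequality is preserved.

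Each earlier deletion of a subspace $V'$ multiplied $W$ by at most $1-\dim V'/D$, and $W$ never increases. Just before the present deletion, (4) therefore gives

$$1\le W_Y\le W\le n\,e^{-\Delta/D}.$$

So $\Delta\le D\ln n$ before the deletion, and $\Delta\le\Lambda$ after it. This proves (3).

By (2), each reweighting changes $W$ to

$$\mathrm{tr}\Big(P\sum_iw_iu_iu_i^\top\Big)\le(1+\eta)\frac gD\,W .$$

Since $(1+\eta)^L\le4/3$, we have $W\le\frac43n(g/D)^j$. Together with (4), this gives

$$W_Y/W\ \ge\ (\omega/4)\,\rho^j.\tag{5}$$

At the next reweighting, all $g$ drawn points therefore lie in $Y$ with probability at least $(\omega/4)^g$. Conditional on this event, they are i.i.d. from the weighted distribution on $Y$. By Lemma 2, the retained fraction $Z\in[0,1]$ of $W_Y$ has mean at least $\beta$. Hence $Z\ge(1-\eta)\beta$ with conditional probability at least $\eta\beta$.

Consequently, with probability at least $(\eta\beta(\omega/4)^g)^L$, either some output set contains $Y$ or all $L$ reweightings are good. If they are all good and no output set contains $Y$, then (5) with $j=L$ gives $W_Y>W$, which is impossible. ∎

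### C. Proof of Theorem 1

Fix a sample satisfying Lemma 1. Suppose that, at the start of stage $h$, the remaining points are exactly the clusters of dimension at least $h$.

Every candidate set has rank at most $\lceil th\rceil-1<th$. By part 3 of Lemma 1, each of its circuits with $h+1$ points spans some $S_k$ of dimension $h$. By part 2 and the distinctness of the subspaces, the remaining points in $S_k$ are exactly $C_k$. So every declared cluster is correct.

Conversely, suppose a candidate set contains a cluster $C_k$ of dimension $h$. Since $n_k>h$, some point of $C_k$ is outside the chosen basis. Its fundamental circuit lies in $C_k$ and spans $S_k$, so $C_k$ is found.

Apply Theorem 2 with $Y=C_k$, $g=1$, $\beta=1/h$ and $th\le D\le2th$. Its number of rounds is at most the $L$ of Theorem 1, and its size condition follows from the assumption on $n_k$. Since $h^L\le n$, one run covers $C_k$ with probability at least $(\omega/(16L))^L/n$. All runs miss $C_k$ with probability at most $\delta/n$. Induction on $h$ and a union bound over the clusters prove that the clustering is correct with probability at least $1-\delta$.

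By part 1 of Lemma 1, every feasible code for a point of $C_k$ has at least $d_k$ nonzero entries. Any $d_k$ other points of $C_k$ attain this bound. The output is therefore a global minimizer of (1). ∎

### D. Proof of Theorem 3

By Section C, it suffices to produce at stage $h$ polynomially many sets of rank less than $D=\lceil th\rceil$, such that each cluster of dimension $h$ lies in one of them.

*The procedure.* Apply a Gaussian map into $\mathbb R^D$. Let $\ell$ be the least integer with $\binom{D+\ell-1}{\ell}>n$. Then $\ell\le n$, and this binomial coefficient is at most $Dn$. Linear algebra therefore gives, in polynomial time, a nonzero homogeneous polynomial $p$ of degree $\ell$ that vanishes on all remaining points.

Draw a Gaussian vector $v$ and put $p_j=\partial_v^jp$. Almost surely $p_\ell$ is a nonzero constant. For each $j<\ell$ and each remaining point $x$ with $\nabla p_j(x)\ne0$, output the points orthogonal to $\nabla p_j(x)$.

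*The count.* Let $d_k=h$. We claim that $n_k\ge\binom{h+\ell-1}{\ell}$. This is clear for $h=1$. For $h\ge2$, let $q$ be the largest integer with $\binom{h+q-1}{q}\le n_k$, so that $n_k<h\binom{h+q-1}{q}$. Put $q_0=\lceil D(h/\omega)^{1/(D-h)}\rceil$. Then

$$\binom{h+q_0-1}{q_0}\le\big(e(1+q_0/h)\big)^h\le(4et)^h(h/\omega)^{1/(t-1)}\le n_k,$$

so $q\ge q_0$. Consequently

$$\binom{D+q-1}{q}=\binom{h+q-1}{q}\prod_{i=h}^{D-1}\Big(1+\frac qi\Big)\ \ge\ \frac h\omega\binom{h+q-1}{q}\ >\ n .$$

Hence $\ell\le q$, which proves the claim.

*Correctness.* The zero set of a nonzero polynomial has Lebesgue measure zero. Each successive point of $C_k$ thus almost surely lowers the dimension of the space of forms of a given degree on $S_k$ that vanish on the earlier points, until that space is zero. By the claim, no nonzero form of degree at most $\ell$ on $S_k$ vanishes on $C_k$.

Identify $S_k$ with its image in $\mathbb R^D$. Then $p$ vanishes on $S_k$. Let $j<\ell$ be the largest index for which $p_j$ vanishes on $S_k$. Some $x\in C_k$ has $p_{j+1}(x)\ne0$. The vector $\nabla p_j(x)$ is then nonzero and orthogonal to $S_k$, so the corresponding output set contains $C_k$. ∎

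### E. Proof of Theorem 4

Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^{a+2}$. Write $z=(\varrho\cos\varphi,\varrho\sin\varphi,z')$ with $\varrho\ge0$. Under $\sigma$, the angle $\varphi$ is uniform and independent of $(\varrho,z')$.

Let $\sigma_\theta$ be the law obtained by setting $\varphi=\theta$. It has a density on the unit sphere of the hyperplane

$$H_\theta=\{z:z_2\cos\theta=z_1\sin\theta\}.$$

For a probability measure $\kappa$ on the circle, put $\sigma_\kappa=\int\sigma_\theta\,d\kappa(\theta)$ and $\hat\kappa(q)=\int e^{iq\theta}d\kappa(\theta)$.

**Lemma 3.** *Let $N\ge1$, and suppose $\hat\kappa(q)=0$ for $0<|q|<N$. For a bounded real Borel function $f$ and a Haar-random $U\in SO(a+2)$,*

$$\mathbb E_U\Big(\int f(Uz)\,d\sigma_\kappa-\int f\,d\sigma\Big)^2\ \le\ 4\,\|f\|_{L^2(\sigma)}^2\Big/\binom{N+a-1}{a-1}.$$

*Proof.* The bounded function $F_U(\theta)=\int f(Uz)\,d\sigma_\theta$ has Fourier coefficients

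$$c_q(U)=\int f(Uz)\,e^{-iq\varphi(z)}\,d\sigma(z),\qquad c_0(U)=\int f\,d\sigma .$$

Multiply $U$ on the right by a rotation of the first two coordinates through an independent uniform angle $\psi$. This preserves its law, and it turns the first integral in the lemma into $\int F_U(\theta+\psi)\,d\kappa(\theta)$. By Parseval's identity in $\psi$, the left side of the lemma equals

$$\sum_{q\ne0}|\hat\kappa(q)|^2\,\mathbb E|c_q(U)|^2\ \le\ \sum_{|q|\ge N}\mathbb E|c_q(U)|^2 .$$

The spaces of spherical harmonics of degrees $\ell=0,1,\dots$ are pairwise inequivalent irreducible representations of $SO(a+2)$. Their dimensions are $N_\ell=\binom{\ell+a}{a}+\binom{\ell+a-1}{a}$. The function $e^{iq\varphi}$ has norm one and is orthogonal to all polynomials of degree less than $|q|$. Writing a subscript $\ell$ for the harmonic component of degree $\ell$, Schur orthogonality gives

$$\mathbb E|c_q(U)|^2=\sum_{\ell\ge|q|}\frac{\|f_\ell\|^2\,\|(e^{iq\varphi})_\ell\|^2}{N_\ell}\ \le\ \|f\|^2\Big/\binom{|q|+a}{a}.$$

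Finally,

$$\binom{q+a}{a}^{-1}=\frac a{a-1}\left[\binom{q+a-1}{a-1}^{-1}-\binom{q+a}{a-1}^{-1}\right].$$

The sum over $q\ge N$ telescopes, and $2a/(a-1)\le4$. ∎

*The lift.* Put $b=(s-1)a$ and $\Phi(z)=z^{\otimes b}$. The space of symmetric $b$-tensors on $\mathbb R^{a+2}$ has dimension $\binom{sa+1}{a+1}=d$. For a hyperplane $H$, the set $\Phi(H)$ spans $\mathrm{Sym}^bH$, which has dimension $\binom{sa}{a}=r$. For distinct hyperplanes,

$$\mathrm{Sym}^bH\cap\mathrm{Sym}^bH'=\mathrm{Sym}^b(H\cap H'),$$

and this space has dimension $\binom{sa-1}{a-1}=r/s$.

A nonzero linear functional on $\mathrm{Sym}^bH$ pulls back to a nonzero homogeneous polynomial on $H$. Hence $\Phi$ maps any density on $H$, or on its unit sphere, to a nondegenerate distribution on $\mathrm{Sym}^bH$. In the same way, it maps any density on the whole sphere to a nondegenerate distribution on $\mathbb R^d$. Let $\nu$ be the image of $\sigma$.

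*The instances.* Draw $U$ from Haar measure.

For (i), let $\kappa_k$ be uniform on $\{\pi k/K,\ \pi k/K+\pi\}$ for $k=1,\dots,K$. Let $\mu_k$ be the law of $\Phi(Uz)$ with $z\sim\sigma_{\kappa_k}$. The average $\kappa$ of the $\kappa_k$ is uniform on $2K$ equally spaced angles.

For (ii), take the law of $\Phi(Uz)$ with $z\sim\sigma_\kappa$, where

$$\kappa=\frac1{2K}\,\delta_0+\Big(1-\frac1{2K}\sum_{|q|<K}e^{iq\theta}\Big)\frac{d\theta}{2\pi}.$$

The sum has absolute value at most $2K-1$, so $\kappa$ is a probability measure. Its atom gives the inliers and its density gives the outliers.

In both cases $\hat\kappa(q)=0$ for $0<|q|<K$.

*The oracle.* The oracle answers with the mean under $\nu$ whenever that answer is valid, and with the true mean otherwise. Fix the coins of the algorithm and run it with all answers taken from $\nu$. Its queries and its output are then independent of $U$.

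By Lemma 3 and Chebyshev's inequality, each of these answers is invalid for the instance with probability at most $4/(\tau^2B)$. The real run therefore coincides with this run except with probability $4Q/(\tau^2B)$. This proves (ii).

*Accuracy.* Let $A_1,\dots,A_K$ be the classes of the classifier produced in the run on $\nu$. Put $\xi_k=\max_j|\mu_k(A_j)-\nu(A_j)|$. Since $\hat\kappa_k(\pm1)=0$, Lemma 3 with $N=2$, applied to the indicators of the sets $\Phi^{-1}(A_j)$, gives

$$\mathbb E\,\xi_k^2\ \le\ \sum_j\frac{8\,\nu(A_j)}{a(a+1)}\ \le\ \frac9{a^2}.$$

For every permutation $\varpi$ of the labels,

$$\frac1K\sum_k\mu_k(A_{\varpi(k)})\ \le\ \frac1K+\frac1K\sum_k\xi_k .$$

This classifier thus has expected accuracy at most $1/K+3/a$. Adding the probability that the real run differs, and averaging over the coins, proves (i). ∎
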